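# Private SGD for Smooth Objectives without the Random Round

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth non-convex empirical risk minimization, Zhang, Zheng, Mou and Wang proved that private SGD, stopped at a random round, reaches gradient norm $\alpha$ with $\tilde O(\sqrt d/(\varepsilon\alpha^2))$ examples. We show that this guarantee cannot be extended to the last iterate, and we determine what replaces it. With their step size, the sample complexity of the last iterate is $\tilde\Theta(d^{3/2}/(\varepsilon\alpha^4))$. With the best constant step size and number of iterations, it is $\tilde\Theta(d^{3/4}/(\varepsilon\alpha^{5/2}))$. The barrier $d^{3/4}$ persists for every non-increasing schedule, and for every schedule on which their theorem is non-trivial. The matching upper bound shows that Gaussian noise by itself blurs the stopping time, and measures by how much.

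## 1 Introduction

Differential privacy [9] limits what a trained model can reveal about any one example. For non-convex empirical risk minimization (ERM), the usual way to obtain it is private stochastic gradient descent (SGD), which adds Gaussian noise to each sampled gradient [6].

Zhang et al. [16] gave the first stationarity guarantee for this method. Following Ghadimi and Lan [11], their algorithm RRPSGD draws a random round $R\le n^2$ and releases the iterate $w_R$. In practice, one fixes the number of rounds $T$ and releases $w_T$. For convex losses, a suitable decreasing schedule makes the last iterate of SGD as good as the average [12]. For non-convex losses, Drori and Shamir [8] showed that no fixed iterate has a guarantee in the worst case over noise distributions. Private SGD, however, always contains Gaussian noise, and their result does not cover it. This leaves two questions.

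1. Can the random round be removed from RRPSGD without loss, perhaps after changing the step sizes?
2. If not, does the last iterate still converge at a rate that is uniform over all smooth losses?

For constant and decreasing steps, the answer to the first question is no, and the loss is polynomial in the dimension. The answer to the second is yes.

Technically, our hard losses contain a clock. The iterate drifts down a long gentle slope and meets a steep one just before the algorithm stops. We place the steep part by a continuity argument, in the spirit of [8]. Noise makes this clock inaccurate, and our upper bound says that no smooth loss contains a substantially better one. That statement is inspired by the thermodynamic uncertainty relations of statistical physics [5, 13]. We prove it with the shifted composition rule of Altschuler and Chewi [1], a descendant of privacy amplification by iteration [10]. Our contributions are:

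1. A lower bound for the last iterate under an arbitrary schedule.
2. An upper bound for constant steps, which gives the optimal rate $(d^{3/4}/(n\varepsilon))^{2/5}$ up to logarithms.
3. A second, high-dimensional construction that defeats every non-increasing schedule, however noisy its early steps are.

**Comparison with existing results.** Table 1 summarizes the bounds. Later algorithms improve on RRPSGD through variance reduction and warm starts [3, 14], but do not address the last iterate of private SGD. Mukherjee and Liu [15] prove asymptotic almost sure convergence of that iterate, without a rate uniform over losses. For the closely related Langevin algorithm, the finite-time stationarity bounds of Balasubramanian et al. [4] concern the time-averaged law. To our knowledge, neither the lower bounds nor the upper bound below were known.

| Output | Step sizes | Examples needed for $\mathbb E\Vert\nabla F\Vert\le\alpha$ | Source |
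|---|---|---|---|
| Random round | as in [16] | $\tilde O(d^{1/2}/(\varepsilon\alpha^2))$ | [16] |
| Last iterate | as in [16] | $\tilde\Theta(d^{3/2}/(\varepsilon\alpha^4))$ | Corollary 1 |
| Last iterate | best constant step, best $T$ | $\tilde\Theta(d^{3/4}/(\varepsilon\alpha^{5/2}))$ | Corollary 1 |
| Last iterate | any with a non-trivial bound in [16] | $\Omega(d^{3/4}/(\varepsilon\alpha))$ | Theorem 1 |
| Last iterate | any non-increasing | $\Omega(d^{3/4}/\varepsilon)$ for $\alpha\le c/\log^3(2Td)$ | Theorem 4 |

*Table 1: Sample complexity of private SGD, for $\alpha$ below a small constant.*

## 2 Preliminaries

### 2.1 Setting

Given $S=(\xi_1,\dots,\xi_n)$, let $F(w)=\frac1n\sum_i f(w,\xi_i)$ for $w\in\mathbb R^d$, and let $F^*=\inf F$. We study the dependence on $n$, $d$ and $\varepsilon$, and fix the other parameters at one.

**Assumption 1.** Each $f(\cdot,\xi)$ is $1$-Lipschitz and has a $1$-Lipschitz gradient. Moreover, $F(0)-F^*\le1$.

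> **Algorithm 1: Last-Iterate Private SGD**
>
> **Input:** $S$, number of rounds $T$, step sizes $\eta_t\in(0,2]$, noise level $s>0$.
>
> 1. Set $w_0=0$.
> 2. For $t=0,\dots,T-1$, draw $i_t$ uniformly from $[n]$ and $z_t\sim\mathcal N(0,s^2I_d)$, and set $w_{t+1}=w_t-\eta_t(\nabla f(w_t,\xi_{i_t})+z_t)$.
>
> **Output:** $w_T$.

The step sizes are fixed in advance. We measure the error by
$$\mathrm{Err}=\sup\ \mathbb E\|\nabla F(w_T)\|,$$
where the supremum is over losses and datasets satisfying Assumption 1. By Jensen's inequality, our lower bounds also apply to the root mean square gradient. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

Define
$$\tau=\sum_t\eta_t,\qquad V=s^2\sum_t\eta_t^2,\qquad \theta=\frac{dV}{\tau},\qquad N=\frac{\sqrt T}{s},\qquad u=\frac{d^{3/4}}{N}.$$
Thus $\tau$ is the elapsed time and $V$ is the total noise variance in one coordinate. We call $\theta$ the temperature. For a constant step it equals $\eta s^2d$. Cauchy–Schwarz gives $\tau^2\le N^2V$, so $\tau\le\theta N^2/d$ and
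$$(\tau V)^{-1/4}\ge u\,\theta^{-3/4},\tag{1}$$
with equality for a constant step.

### 2.2 Differential Privacy

**Definition 1** ([9]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\Pr(\mathcal A(S)\in E)\le e^\varepsilon\Pr(\mathcal A(S')\in E)+\delta$ for every event $E$ and all datasets $S,S'$ differing in one example.

**Lemma 1** (Standard calibration [6, 16]). Let $\varepsilon\le1$, $\delta\le1/2$ and $T\ge n^2$. For a large absolute constant $C$, Algorithm 1 is $(\varepsilon,\delta)$-differentially private when
$$s^2=\frac{C\,T\log(T/\delta)\log(1/\delta)}{n^2\varepsilon^2}.$$

The lemma follows from the Gaussian mechanism, amplification by sampling and strong composition. For $T=n^2$ it gives the noise of RRPSGD, up to the constant. Under this calibration $s\ge1$ and $N\le n\varepsilon$, and $N=\tilde\Theta(n\varepsilon)$ for polynomial $T$.

## 3 Main Results

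We state the results with proof sketches. Complete proofs are in the appendix.

### 3.1 General case

**Theorem 1.** For every schedule,
$$\mathrm{Err}\gtrsim\min\{1,\ V^{-1/2},\ (\tau V)^{-1/4}\}.$$
In particular, if $\theta\le2$, then $\mathrm{Err}\gtrsim\min\{1,u\theta^{-3/4}\}$.

*Proof Sketch.* Descending a slope of size $\tau^{-1/2}$ for time $\tau$ lowers the loss by a constant. Noise moves the iterate by about $\sqrt V$, which changes its arrival time by about $\sqrt{\tau V}$. A slope of size $\alpha$ can be sustained for time $\alpha^{-2}$. We can therefore catch the last iterate on it when $\alpha^{-2}\gtrsim\sqrt{\tau V}$.

The bound on $\mathbb E\|\nabla F(w_R)\|^2$ in [16, Theorem 5] is always at least $\theta/2$. Since $\|\nabla F\|\le1$, the condition $\theta\le2$ includes every schedule for which that bound is informative.

### 3.2 Constant step case

Raising the temperature weakens Theorem 1, but it also keeps the iterate away from the bottom of a quadratic.

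**Lemma 2.** Suppose the rounds $t_0,\dots,T-1$ satisfy $\sum\eta_t\le h$ for some $h\ge1$, and let $V'=s^2\sum\eta_t^2$ over these rounds. Then $\mathrm{Err}\gtrsim\min\{1,\sqrt{dV'}/h\}$.

**Theorem 2** (Lower bound). For every constant step size, every $T$ and every $s$,
$$\mathrm{Err}\gtrsim\min\{1,\ \sqrt\theta+u\theta^{-3/4}\}\ge\min\{1,u^{2/5}\}.$$

Sharper privacy accounting cannot avoid Theorems 1 and 2, because they use $N$ only as an upper bound on $\tau/\sqrt V$. If all losses are zero and we replace one by a linear loss, the Gaussian output moves by $\tau/n$. Hence privacy of $w_T$ alone, with $\delta\le\varepsilon\le1/4$, forces $\tau/\sqrt V\lesssim n\varepsilon$.

For small steps, the two obstructions in Theorem 2 are the only ones.

**Theorem 3** (Upper bound). Let the step size $\eta$ be constant, with $s\ge1$ and $\theta\le1$. Put $A=1+\theta\log(2T)+\eta^2T\sqrt d$. Then
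$$\mathrm{Err}\lesssim\sqrt\theta+A^{3/4}\,u\theta^{-3/4}.$$

*Proof Sketch.* Let $p_t$ be the law of $w_t$, with the iteration continued past $T$. These laws approximately follow a gradient flow in Wasserstein space, so they move slowly on average. We can then skip a few rounds at many separate times, and let the noise absorb each skip. The result is
$$\mathrm{KL}(p_{T+j}\,\|\,p_T)\lesssim\frac{A}{\eta s^2}\Big(\frac{j^2}{T^2}+\eta^2\Big).$$
So $w_T$ resembles a random iterate from a window after $T$, and the usual descent argument applies to that window.

**Corollary 1.** Use the noise of Lemma 1.

1. With $T=n^2$ and the step size $\eta=\Theta(1/(sn\sqrt d))$ of [16],
$$\mathrm{Err}=\tilde\Theta\big(\min\{1,(d^{3/2}/(n\varepsilon))^{1/4}\}\big).$$
2. Every constant step size has
$$\mathrm{Err}\gtrsim\min\{1,(d^{3/4}/(n\varepsilon))^{2/5}\}.$$
This is attained up to logarithms with $T=\lceil n^{12/5}\rceil$.
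3. With $T=n^2$, a suitable constant step gives $\mathrm{Err}=\tilde O((d^{3/4}/(n\varepsilon))^{1/4})$.

*Proof.* The lower bounds follow from Theorem 2. For the upper bounds, assume the claimed rate is small, and note that $\eta^2T\sqrt d=\theta^2/(s^2u^2)$. In part 1, $\theta=\Theta(\sqrt d/N)$. In part 2, take $\theta=u^{4/5}$ and use $s^2\ge n^{2/5}\ge u^{-2/5}$. In part 3, take $\theta=u$. In each case $\eta^2T\sqrt d\lesssim1$, and Theorem 3 applies. ∎

For example, let $d=n^{3/2}$ and $\varepsilon=1$. The random round has error $\tilde O(n^{-1/8})$, while the last iterate has error $\Omega(1)$ for every constant step.

### 3.3 Decreasing step case

One might run at a very high temperature to destroy the clock, and then cool down. Theorem 1 says little about such schedules, but they fail too.

**Theorem 4.** If $\eta_0\ge\eta_1\ge\dots\ge\eta_{T-1}$ and $N\le d^{3/4}$, then
$$\mathrm{Err}\gtrsim\frac1{\log^3(2Td)}.$$

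*Proof Sketch.* We use an average of $d$ periodic functions of the coordinates as the clock. Strong noise holds this average near zero, and its fluctuations are of order $d^{-1/2}$ at every temperature. The clock therefore starts when the schedule cools. The cool phase lasts at most $N^2/d\le\sqrt d$, so the timing error is polylogarithmic.

## 4 Conclusion

The random round in RRPSGD has statistical value. For constant and decreasing steps, removing it raises the number of examples needed for a small gradient from $\sqrt d/\varepsilon$ to $d^{3/4}/\varepsilon$, up to logarithms. For constant steps we found the optimal dependence on the accuracy as well.

Three cases remain open. Our $d^{3/4}$ barrier does not cover schedules that are non-monotone and also have $\theta>2$. For non-constant schedules we have not determined the dependence on $\alpha$. Finally, if $T$ must equal $n^2$, the error of the best constant step is only located between $u^{2/5}$ and $\tilde O(u^{1/4})$.

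## A Appendix

In the lower bounds, all examples have the same nonnegative loss $F$. The sampled gradient is then $\nabla F$.

### A.1 Proof of Theorem 1

Put
$$\alpha=\tfrac1{50}\min\{1,V^{-1/2},(\tau V)^{-1/4}\},\qquad v=\min\Big\{\alpha,\frac1{2\sqrt\tau}\Big\},\qquad m=2\sqrt V.$$
For $b\in\mathbb R$, let $g(x)=\min\{\alpha,\max\{v,x-b\}\}$. Define the noiseless trajectory by $\Phi_0(a)=a$ and $\Phi_{t+1}=\Phi_t+\eta_tg(\Phi_t)$.

The map $\Phi_T$ is piecewise linear. Its derivative is the product of $1+\eta_t$ over the rounds with $v<\Phi_t-b<\alpha$. These rounds are consecutive, and each multiplies $\Phi_t-b$ by $1+\eta_t$. The product without its last factor is therefore at most $\alpha/v$. Hence $\Phi_T$ is $3\alpha/v$-Lipschitz.

The quantity $\Phi_T(-m)-b$ is continuous in $b$. It equals $-m$ at $b=v\tau$ and tends to infinity as $b\to-\infty$. Choose $b\le v\tau$ with $\Phi_T(-m)=b+\alpha$. Then
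$$\Phi_T(m)\le b':=b+\alpha+6m\alpha/v.$$

Let $M_t$ be the first coordinate of $-\sum_{i<t}\eta_iz_i$, and consider
$$x_0=0,\qquad x_{t+1}=x_t+\eta_tg(x_t)+M_{t+1}-M_t.$$
By Kolmogorov's inequality, $\max_t|M_t|\le m$ with probability at least $3/4$. On this event we claim that
$$\Phi_t(-m)+m\le x_t-M_t\le\Phi_t(m)-m.$$
This holds at $t=0$. If it holds at $t$, then $\Phi_t(-m)\le x_t\le\Phi_t(m)$, and monotonicity of $g$ gives it at $t+1$. Consequently $x_t\le b'$ for all $t$, and $x_T\ge b+\alpha$, so $g(x_T)=\alpha$.

Now redefine $g(x)=(\alpha+b'-x)_+$ for $x>b'$. This does not affect the trajectory on our event. Let $F(w)=\int_{w^{(1)}}^\infty g$, where $w^{(1)}$ is the first coordinate. Then $x_t$ is the first coordinate of Algorithm 1. Both Lipschitz conditions hold, $F^*=0$, and
$$F(0)\le v^2\tau+2\alpha^2+6m\alpha^2/v\le\tfrac14+2\alpha^2+\max\{12\alpha\sqrt V,\,24\alpha^2\sqrt{\tau V}\}\le1.$$
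Thus $\mathrm{Err}\ge3\alpha/4$.

If $\theta\le2$, then $V\le2\tau$, so $V^{-1/2}\ge(2\tau V)^{-1/4}$. The second claim follows from (1). ∎

### A.2 Proof of Theorem 2

*Proof of Lemma 2.* Let $\lambda=1/(4h)$ and take the Huber loss with $F(0)=0$ and $\nabla F(w)=\lambda w/\max\{1,\lambda\|w\|\}$. Then
$$\|w-\eta_t\nabla F(w)\|\ge(1-\lambda\eta_t)\|w\|.$$
The law of $\|a-\eta_tz_t\|$ depends only on $\|a\|$ and is stochastically increasing in it. By induction, $\|w_T\|$ stochastically dominates $\|y_T\|$, where $y_{t_0}=0$ and $y_{t+1}=(1-\lambda\eta_t)y_t-\eta_tz_t$.

Since $\prod(1-\lambda\eta_t)\ge3/4$, the vector $y_T$ is an isotropic Gaussian with coordinate variance at least $9V'/16$. So $\|w_T\|\gtrsim\sqrt{dV'}$ with probability at least $1/2$. Finally, $\|\nabla F(w)\|=\min\{1,\lambda\|w\|\}$. ∎

*Proof of Theorem 2.* Suppose first that $\tau<1$. Then $\mathrm{Err}\gtrsim1$, by Theorem 1 if $V<1$ and by Lemma 2 otherwise.

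If $\tau\ge1$, choose a final segment whose steps sum to a number in $[1,3]$. It has $dV'\ge\theta$, so Lemma 2 gives $\mathrm{Err}\gtrsim\min\{1,\sqrt\theta\}$. This suffices when $\theta>2$. When $\theta\le2$, combine it with Theorem 1.

The last inequality follows by distinguishing $\theta\ge u^{4/5}$ from $\theta<u^{4/5}$. ∎

### A.3 Proof of Theorem 3

Let $K$ be the Markov kernel of one round, and let $K_0$ be the same kernel with $\nabla F$ in place of the sampled gradient. Let $p_t$ be the law of $w_t$ for all $t\ge0$. Put
$$\sigma^2=\eta s^2,\qquad \chi=\eta s\sqrt d,\qquad G_t=\mathbb E\|\nabla F(w_t)\|^2.$$
The hypotheses give $\sigma\le1$, $\chi^2=\eta\theta$ and $\eta\le\chi\le1$. Smoothness gives
$$\mathbb EF(w_{t+1})\le\mathbb EF(w_t)-\eta G_t+\eta\theta.\tag{2}$$

We use two standard facts about the Wasserstein distance $W_2$ on laws with finite second moment.

**Fact 1** ([2, Theorem 8.3.1]). If $Y_\lambda=Y_0+\lambda D$ with $Y_0,D$ square integrable, then
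$$W_2(\mathrm{law}\,Y_0,\mathrm{law}\,Y_1)\le\int_0^1\big\|\mathbb E[D\mid Y_\lambda]\big\|_{L^2}\,d\lambda.$$
Indeed, these laws solve the continuity equation with velocity $\mathbb E[D\mid Y_\lambda=y]$.

**Fact 2** ([2, Section 11.2]). Let $\nabla F$ be $1$-Lipschitz, let $P_h$ be the semigroup of $dX_t=-\nabla F(X_t)\,dt+\sigma\,dB_t$, and let $\mathcal F(p)=\int F\,dp+\frac{\sigma^2}2\int p\log p$. If $\mathcal F(r)<\infty$, then for every $p$ and $h>0$,
$$e^{-h}W_2^2(pP_h,r)\le W_2^2(p,r)+2(1-e^{-h})\big(\mathcal F(r)-\mathcal F(pP_h)\big).$$
This is the integrated evolution variational inequality for the $(-1)$-convex functional $\mathcal F$.

Define $r_0=\mathcal N(0,\eta^2s^2I)$, $r_{t+1}=p_tP_\eta$ and $\Delta_t=W_2(p_t,r_t)$. We first show that one round is close to the diffusion. The idea that Gaussian noise hides sampling noise is used in [7]. Here we also use the noise of earlier rounds.

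**Lemma 3.** We have $\Delta_t\le3\eta$ for $t\ge1$, and $\sum_{t=0}^T\Delta_t^2\lesssim\eta(1+\eta^2T\sqrt d)$.

*Proof.* Driving $K_0$ and the diffusion with the same Brownian motion gives
$$W_2^2(p_tK_0,r_{t+1})\le\eta\int_0^\eta\mathbb E\|X_h-X_0\|^2\,dh\le4\eta^2\chi^2.\tag{3}$$
Using the same noise also gives $W_2(p_tK_0,p_{t+1})\le\eta$. Hence $\Delta_{t+1}\le3\eta$.

Let $k=\lceil1/\chi\rceil\le2/\chi$. Since $\Delta_0^2=\chi^2\le\eta$, the terms with $t\le k$ contribute $O(\eta)$ to the sum.

Now let $t\ge k$. Write $\zeta_i=\nabla F-\nabla f(\cdot,\xi_i)$. This function is bounded by $2$, is $2$-Lipschitz, and has mean zero over $i$. For $\lambda\in[0,1]$, put
$$Y_\lambda=w_t-\eta\nabla F(w_t)+\lambda\eta\,\zeta_{i_t}(w_t)-\eta z_t.$$
Then $Y_0\sim p_tK_0$, $Y_1\sim p_{t+1}$ and $\|Y_\lambda-w_t\|_{L^2}\le2\chi$. Replace $\zeta_{i_t}(w_t)$ by $\zeta_{i_t}(Y_\lambda)$, and apply Pinsker's inequality to the conditional law of $i_t$. This gives
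$$\big\|\mathbb E[\zeta_{i_t}(w_t)\mid Y_\lambda]\big\|_{L^2}\le4\chi+\sqrt{2I(i_t;Y_\lambda)}.\tag{4}$$
The mutual information is at most $\max_i\mathrm{KL}(\mathrm{law}(Y_\lambda\mid i_t=i)\,\|\,p_tK_0)$.

To bound it, fix $i_t=i$ and condition on $w_{t-k}$. Let $a=\lambda\eta\zeta_i(w_{t-k})$, so that $\|a\|\le2\eta$. Consider the path
$$w_{t-k+j}+\tfrac jk\,a\quad(0\le j\le k),\qquad\text{followed by }Y_\lambda.$$
Compare it with $k$ steps of $K$ from $w_{t-k}$, followed by one step of $K_0$. Given the past and the sampled indices, the transitions of both paths are Gaussian with covariance $\eta^2s^2I$. In each of the first $k$ steps, their means differ by at most $(1/k+\eta)\|a\|\le4\eta\chi$. In the last step, they differ by at most $2\eta\|w_t-w_{t-k}\|+2\eta^2$. The chain rule and data processing yield
$$I(i_t;Y_\lambda)\lesssim\big(\chi+\mathbb E\|w_t-w_{t-k}\|^2\big)/s^2.\tag{5}$$

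Splitting the displacement into its drift and a martingale, we get
$$\mathbb E\|w_t-w_{t-k}\|^2\le2k\eta^2\sum_{j=t-k}^{t-1}G_j+8\chi.$$
By (2), $\sum_{j<T}G_j\le1/\eta+T\theta$. Also $k^2\eta^2\le4\eta/\theta\le4$. Therefore
$$\sum_{k\le t<T}\mathbb E\|w_t-w_{t-k}\|^2\lesssim1/\eta+T\chi.$$
Combining this with Fact 1 and (3)–(5),
$$\sum_{k\le t<T}\Delta_{t+1}^2\lesssim\eta+\eta^2T(\chi^2+\chi/s^2).$$
Both $\chi^2$ and $\chi/s^2$ are at most $\eta\sqrt d$, which completes the proof. ∎

**Lemma 4.** We have $\sum_{t<T}W_2^2(p_t,p_{t+1})\lesssim\eta A$ and $\mathbb EF(w_T)-F^*\lesssim A$.

*Proof.* Apply Fact 2 with $p=p_t$, $r=r_t$ and $h=\eta$, and sum over $t<T$:
$$e^{-\eta}\sum_{t<T}W_2^2(r_{t+1},r_t)\le\sum_{t<T}\Delta_t^2+2(1-e^{-\eta})\big(\mathcal F(r_0)-\mathcal F(r_T)\big).$$
The second moment of $r_T$ is at most $2\tau^2+2T\chi^2\le4T^2\chi^2$, and that of $r_0$ is $\chi^2$. Gaussians maximize entropy for a given second moment, so the entropy of $r_T$ exceeds that of $r_0$ by at most $d\log(2T)$. Also $\int F\,dr_0\le F(0)+\chi\le F^*+2$. Thus
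$$\mathcal F(r_0)-\mathcal F(r_T)\le2+\tfrac\theta2\log(2T)-\Big(\int F\,dr_T-F^*\Big).$$
Together with Lemma 3, this gives
$$\sum_{t<T}W_2^2(r_{t+1},r_t)+\eta\Big(\int F\,dr_T-F^*\Big)\lesssim\eta A.$$
The first claim follows from the triangle inequality and Lemma 3. The second follows from $\mathbb EF(w_T)\le\int F\,dr_T+\Delta_T$. ∎

The next lemma is an instance of shifted composition [1]. We include its short proof.

**Lemma 5.** Let $m=\lceil1/\eta\rceil$. For all laws $p,p',q$,
$$\mathrm{KL}(p'K^m\,\|\,qK^m)\le\mathrm{KL}(p\,\|\,q)+4W_2^2(p,p')/\sigma^2.$$

*Proof.* Run the chain $y_j$ from a point $x'$. The path $y_j+(1-j/m)(x-x')$ starts at $x$ and ends at $y_m$. Given the sampled indices, each of its transition means differs from that of the chain by at most $(1/m+\eta)\|x-x'\|\le2\eta\|x-x'\|$. Since $m\eta\le2$, the chain rule gives
$$\mathrm{KL}(K^m(x',\cdot)\,\|\,K^m(x,\cdot))\le4\|x-x'\|^2/\sigma^2.$$
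Let $(X,X')$ be an optimal coupling of $p$ and $p'$, and draw $Y$ from $K^m(X',\cdot)$. By data processing and the chain rule,
$$\mathrm{KL}(p'K^m\,\|\,qK^m)\le\mathrm{KL}(p\,\|\,q)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid X)\,\|\,K^m(X,\cdot)\big).$$
By convexity, the last term is at most $4\mathbb E\|X-X'\|^2/\sigma^2$. ∎

**Lemma 6.** If $\tau\ge16$ and $0\le j\le T/8$, then
$$\mathrm{KL}(p_{T+j}\,\|\,p_T)\lesssim\frac A{\sigma^2}\Big(\frac{j^2}{T^2}+\eta^2\Big).$$

*Proof.* Let $J=\lfloor T/(8m)\rfloor$ and $\ell=\lceil j/J\rceil$. Then $\tau/32\le J\le\tau/8$ and $J(\ell+m)\le T/2$. For an integer offset $t_0\in[0,T/2]$, put $t_i=t_0+i(\ell+m)$.

If the offset is uniform, any given round lies in $\bigcup_{i<J}[t_i,t_i+\ell)$ with probability at most $2J\ell/T$. By Lemma 4, we can fix an offset with
$$\sum_{i<J}\ \sum_{t_i\le t<t_i+\ell}W_2^2(p_t,p_{t+1})\lesssim J\ell\eta A/T.$$

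Write $j=\sum_{i<J}\ell_i$ with integers $0\le\ell_i\le\ell$, and let $j_i=\ell_0+\dots+\ell_{i-1}$. Apply Lemma 5 with $p=p_{t_i}$, $p'=p_{t_i+\ell_i}$ and $q=p_{t_i-j_i}$, and then apply $K^{\ell-\ell_i}$ to both laws. We obtain
$$\mathrm{KL}(p_{t_{i+1}}\|\,p_{t_{i+1}-j_{i+1}})\le\mathrm{KL}(p_{t_i}\|\,p_{t_i-j_i})+\frac{4\ell}{\sigma^2}\sum_{t_i\le t<t_i+\ell}W_2^2(p_t,p_{t+1}).$$
The initial divergence is zero, and $t_J\le T$. Summing and using data processing once more,
$$\mathrm{KL}(p_{T+j}\,\|\,p_T)\lesssim\frac{J\ell^2\eta A}{\sigma^2T}.$$
Finally, $J\ell^2\lesssim j^2/\tau+\tau$ and $\tau=\eta T$. ∎

*Proof of Theorem 3.* Put $\Gamma=A^{3/2}/(\sigma\tau)$. Since $\sigma\tau=\sqrt{\tau V}$, equality in (1) gives $\sqrt\Gamma=A^{3/4}u\theta^{-3/4}$. We may assume $\Gamma\le1/16$, because $\mathrm{Err}\le1$. Then $\tau\ge16$. Also $\eta\tau\le A$, so $A\eta^2/\sigma^2\le\Gamma^2$.

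Fix $y\ge\sqrt\Gamma$, and put
$$\kappa=(\Gamma/y^2)^{1/3}\le1,\qquad k=\Big\lceil\frac{\kappa\sigma T}{8\sqrt A}\Big\rceil.$$
By (2) and Lemma 4, some $0\le j<k$ satisfies
$$G_{T+j}\lesssim\frac A{k\eta}+\theta\lesssim\frac\Gamma\kappa+\theta.$$
For this $j$, Lemma 6 gives $\mathrm{KL}(p_{T+j}\|p_T)\lesssim\kappa^2+\Gamma^2$.

The Hellinger bound $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ implies $q(E)\le2p(E)+2\,\mathrm{KL}(p\|q)$ for every event $E$. With Markov's inequality, this yields
$$\Pr(\|\nabla F(w_T)\|>y)\lesssim(\Gamma/y^2)^{2/3}+\theta/y^2+\Gamma^2.$$
Integrating over $\sqrt\Gamma+\sqrt\theta\le y\le1$ gives $\mathbb E\|\nabla F(w_T)\|\lesssim\sqrt\Gamma+\sqrt\theta$. ∎

### A.4 Proof of Theorem 4

Let $\Lambda=\lceil C_0+\log_2(Td)\rceil$, where $C_0$ is a large absolute constant. We show that $\mathrm{Err}\gtrsim\Lambda^{-3}$. Constants in $O(\cdot)$ do not depend on $C_0$.

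Let $\theta_t=\eta_ts^2d$, which is non-increasing. For $0\le j\le\Lambda$, define
$$\vartheta_j=1-\frac j{2\Lambda},\qquad \tau_j=\sum_{t:\,\theta_t\le\vartheta_j}\eta_t.$$
Then $\tau_0\le T/(s^2d)=N^2/d\le\sqrt d$.

**Step 1: a short cool phase.** Suppose $\tau_\Lambda\le\Lambda^6$. If $\tau>3\Lambda^6$, take the longest final segment whose steps sum to at most $3\Lambda^6$. It has $dV'=\sum\eta_t\theta_t\ge\Lambda^6/2$, and Lemma 2 proves the claim. If $\tau\le3\Lambda^6$, use Lemma 2 when $V\ge\Lambda^6$, and Theorem 1 otherwise.

From now on, assume $\tau_\Lambda>\Lambda^6$. Since $\tau_0\le2^\Lambda$, some $j<\Lambda$ has $\tau_{j+1}\ge\tau_j/2$. Put
$$h=\tau_j\in[\Lambda^6,\sqrt d],\qquad \rho=\sqrt h,\qquad \gamma=\frac1{h\Lambda^2},\qquad v=\gamma\rho,\qquad \nu_t=\frac{\eta_t\theta_t}{2h}.$$
Let $t_0$ and $t_1$ be the first rounds with $\theta_t\le\vartheta_j$ and $\theta_t\le\vartheta_{j+1}$, respectively.

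**Step 2: a scalar recursion.** Define $a_0=0$ and $a_{t+1}=e^{-\nu_t}(a_t+\eta_t)$. The fixed point of round $t$ is $\eta_t/(e^{\nu_t}-1)\le2h/\theta_t$. It is non-decreasing in $t$, because $\nu_t$ is proportional to $\eta_t^2$. By induction, $a_{t+1}$ lies between $a_t$ and this fixed point. Hence $a_t$ is non-decreasing, $a_{t_0}\le2h/\vartheta_j\le4h$, and $a_T\le5h$.

Fix $t_1\le t<T$ and put $H=2h/\theta_t\ge2h$. For $i<t$ we have $\nu_i\ge\eta_i/H$, so
$$H-a_{i+1}\ge e^{-\eta_i/H}(H-a_i).$$
Iterating from $t_0$ gives $1-a_t/H\ge e^{-1/2}(1-\theta_t/\vartheta_j)\ge1/(4\Lambda)$. Equivalently,
$$\nu_ta_t\le\Big(1-\frac1{4\Lambda}\Big)\eta_t\qquad(t_1\le t<T).\tag{6}$$

**Step 3: the clock.** Draw independent uniform phases $\phi_i\in[0,2\pi)$, and let
$$x(w)=\frac\rho d\sum_{i=1}^d\sin\Big(\frac{\sqrt d\,w^{(i)}}\rho+\phi_i\Big).$$
Then $|x|\le\rho$, $\|\nabla x\|\le1$, and $\nabla x$ is $1/\rho$-Lipschitz. Let $\bar w_t$ be the iterates for the loss $-vx(w)$. The $d$ angles evolve independently. Each starts uniform and follows
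$$y_{t+1}=y_t+\gamma\eta_t\cos y_t+\mathcal N(0,2\nu_t).$$

The noise multiplies $\mathbb E\sin y$ by $e^{-\nu_t}$ and $\mathbb E\cos2y$ by $e^{-4\nu_t}$. By induction, $|\mathbb E\cos2y_t|\le2\gamma a_t$, and so $\mathbb E\cos^2y_t=\frac12+O(\Lambda^{-2})$. For $m_t=\mathbb E\sin y_t$, Taylor expansion now gives
$$m_{t+1}=e^{-\nu_t}\Big(m_t+\gamma\eta_t\big(\tfrac12+O(\Lambda^{-2})\big)\Big),\qquad\text{hence}\qquad m_t=\gamma a_t\big(\tfrac12+O(\Lambda^{-2})\big).$$
For $t_1\le t<T$ we have $\nu_t\le\Lambda^{-6}$, so (6) implies
$$\frac{\gamma\eta_t}{10\Lambda}\le m_{t+1}-m_t\le\gamma\eta_t.\tag{7}$$

Let $t_2$ be the last round with $\sum_{t\ge t_2}\eta_t\ge2\Lambda^4$. This sum is at most $3\Lambda^4$, so the steps from $t_1$ to $t_2-1$ sum to at least $h/4$. By (7), $m_{t_2}\ge m_{t_1}+\gamma h/(40\Lambda)$. For $t\le t_1$, monotonicity of $a_t$ gives $m_t\le m_{t_1}+O(\gamma h/\Lambda^2)$. Therefore $m_t\le m_{t_2}$ for all $t\le t_2$.

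Call $t\le T$ *late* if $\sum_{i\ge t}\eta_i\le\Lambda^4$. Put $\omega=2\sqrt{\Lambda/d}$. For late $t$, (7) and $h\le\sqrt d$ give
$$m_t-m_{t_2}\ge\frac\Lambda{10h}\ge3\omega.$$

With probability at least $0.9$ over the phases and the noise, all of the following hold:

- $|x(\bar w_t)-\rho m_t|\le\rho\omega$ for every $t\le T$, by Hoeffding's inequality and a union bound.
- The vector $q=\nabla x(\bar w_{t_2})$ has $\|q\|^2\ge0.4$, by Hoeffding's inequality.
- $\|\sum_{t_2\le i<t}\eta_iz_i\|\le20\Lambda^2$ for every $t\le T$, by Kolmogorov's inequality, since the total second moment is at most $3\Lambda^4$.

Work on this event, and let $b=\rho(m_{t_2}+\omega)$. Then
$$x(\bar w_t)\le b\ \ (t\le t_2),\qquad x(\bar w_t)\le b+1\ \ (t\le T),\qquad x(\bar w_t)\ge b+\rho\omega\ \ (t\text{ late}).\tag{8}$$

**Step 4: the steep part.** Let $\alpha=\Lambda^{-3}$, and define
$$g(r)=\tfrac12\big(\min\{r-b,\ 2\alpha,\ b+\Lambda^2-r\}\big)_+,\qquad F(w)=\int_{x(w)}^\rho(v+g(r))\,dr.$$
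We have $0\le F\le2\rho v+\alpha\Lambda^2\le1$. The gradient $-(v+g(x))\nabla x$ has norm at most $1$ and Lipschitz constant at most $\frac12+(v+\alpha)/\rho\le1$. So Assumption 1 holds.

Run Algorithm 1 on $F$ with the same noise as $\bar w$. By (8), $w_t=\bar w_t$ for $t\le t_2$. For $t\ge t_2$, put
$$D_t=w_t-\bar w_t,\qquad Q_t=\sum_{t_2\le i<t}\eta_i\,g(x(w_i))\le3\Lambda.$$
Then
$$D_{t+1}=D_t+\eta_tg(x(w_t))\nabla x(w_t)+\eta_tv\big(\nabla x(w_t)-\nabla x(\bar w_t)\big).$$
The last term has norm at most $\gamma\eta_t\|D_t\|$, and $\gamma\sum_{t\ge t_2}\eta_t\le3\Lambda^{-4}$. Hence $\|D_t\|\le2Q_t$. In particular $x(w_t)\le b+1+6\Lambda$, so the iterate never reaches the decreasing part of $g$.

Both trajectories stay in a ball of radius $O(\Lambda^2)$ around $\bar w_{t_2}$. Since $\rho\ge\Lambda^3$, we have $\|\nabla x-q\|=O(1/\Lambda)$ on this ball. It follows that $\|D_t-Q_tq\|=O(Q_t/\Lambda)$, and therefore
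$$x(w_t)\ge x(\bar w_t)+Q_t/4.$$

Put $\psi_t=\rho\omega+Q_t/4$, a non-decreasing sequence bounded below by $d^{-1/2}$. For late $t$, (8) gives $x(w_t)-b\ge\psi_t$. Thus, in every late round with $\psi_t\le2\alpha$,
$$\psi_{t+1}\ge(1+\eta_t/8)\,\psi_t\ge e^{\eta_t/10}\psi_t.$$
The late steps sum to at least $\Lambda^4-2$, which forces $\psi_T\ge2\alpha$. So $g(x(w_T))=\alpha$ and $\|\nabla F(w_T)\|\ge\alpha/2$.

This has probability at least $0.9$ on average over the phases. Fixing phases for which it does gives $\mathrm{Err}\ge0.45\,\Lambda^{-3}$. ∎
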